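# Synchronizing Gibbs Samplers for Unbiased Training and Exact Sampling of Dense Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased contrastive divergence runs two coupled Gibbs samplers until they meet. In large dense models they have been observed to meet very slowly, and rapid mixing alone does not supply an efficient coupling. We construct such a coupling for every Boltzmann machine with bounded interaction norm and uniformly bounded susceptibility. The sampler adds Gaussian layers that relax at separated rates, and two copies meet after $O(\log n)$ sweeps. This gives unbiased gradients with essentially the variance of independent sampling, and exact samples in nearly linear expected time. The results cover dense restricted Boltzmann machines with weight norm below 4 and the Sherrington–Kirkpatrick model with $\beta<1/2$, with arbitrary biases. The best previous bound for exact sampling in this range was at least of order $n$ sweeps.

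## 1 Introduction

A Boltzmann machine on $n\ge2$ units, visible or latent, has the distribution

$$\pi_{J,b}(s)\propto\exp\{\tfrac12 s^TJs+b^Ts\},\qquad s\in\{-1,1\}^n,\tag{1}$$

where $J$ is symmetric with zero diagonal. The restricted Boltzmann machine (RBM) is the bipartite case. The likelihood gradient contains an expectation under (1), which contrastive divergence estimates with a bias. Qiu, Zhang & Wang (2020) removed this bias by coupling two Gibbs samplers. Their unbiased contrastive divergence (UCD) has finite variance and finite expected cost, but their theorem does not control either quantity as $n$ grows.

The dependence on $n$ is a real obstacle (Taniguchi et al., 2023). Heuristically, with weights of size $n^{-1/2}$, one disagreeing unit shifts $n$ conditional probabilities by about $n^{-1/2}$ each, and so creates about $\sqrt n$ new disagreements. Rapid mixing comes from cancellations between the signs of these shifts, and a count of disagreements sees no cancellation. Physicists call this effect damage spreading (Bernard et al., 2010).

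In this article we show that a redesigned Gibbs sampler avoids the obstacle. We pass to continuous variables and let some of them move slowly. A slow variable feels the *average* response of the fast ones. That average is a covariance matrix, in which the signs do cancel. Our main results are the following.

- Bounded covariance is necessary and sufficient for the existence of samplers that synchronize under common random numbers at a dimension-free rate.
- Under this condition, UCD needs $O(\log n)$ sweeps, and so does an exact draw from (1).
- The condition holds up to the spectral threshold beyond which sampling general Boltzmann machines is NP-hard.

## 2 A Brief Review of Unbiased Contrastive Divergence

Let $\{\xi_t\}$ and $\{\eta_t\}$ be copies of an ergodic chain with invariant law $\pi$, and let $\xi_0=\eta_0$. Couple them so that $\xi_t=\eta_{t-1}$ from a random time $\tau$ onward. Following Glynn & Rhee (2014) and Jacob et al. (2020), UCD estimates $\mathbb E_\pi f$ by

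$$\hat f=f(\xi_1)+\sum_{t=2}^{\tau-1}\{f(\xi_t)-f(\eta_{t-1})\}.\tag{2}$$

If $f$ is bounded and $\mathbb E\tau<\infty$, the expectations telescope and $\mathbb E\hat f=\mathbb E_\pi f$. Any such chain may be used, so we are free to design one that is easy to couple.

## 3 The Synchronizing Gibbs Sampler

### 3.1 Gaussian Layers

Write $\pi=\pi_{J,b}$, and let $\|\cdot\|$ denote the operator norm.

**Assumption 1.** *(Bounded susceptibility) There are known constants $B,C\ge1$ such that $\|J\|\le B$ and $\mathrm{Cov}(\pi_{tJ,b'})\preceq CI$ for all $t\in[0,1]$ and $b'\in\mathbb R^n$.*

Unless stated otherwise, constants in $O(\cdot)$ depend only on $B$ and $C$. Set $\Gamma=20B^2C$ and $k=\lceil48B\Gamma\rceil$. For $0\le j\le k$ and $\theta\in\mathbb R^n$, define

$$\Sigma_j=\tfrac12I+\tfrac jk(J+2BI),\qquad \nu_{j,\theta}(dx)\propto e^{-x^T\Sigma_j^{-1}x/2+\theta^Tx}\prod_i\cosh(x_i+b_i)\,dx.$$

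Expanding the product shows that $\nu_{j,\theta}$ is the mixture of $N(\Sigma_j(s+\theta),\Sigma_j)$ over $s\sim\pi_{(j/k)J,\,b+\Sigma_j\theta}$. Since $\frac12I\preceq\Sigma_j\preceq4BI$,

$$\mathrm{Cov}(\nu_{j,\theta})=\Sigma_j+\Sigma_j\mathrm{Cov}(s)\Sigma_j\preceq\Gamma I.\tag{3}$$

Put $\Sigma=\Sigma_k$ and $\nu=\nu_{k,0}$. To *lift* $s$ is to draw $x\sim N(\Sigma s,\Sigma)$. To *round* $x$ is to draw $s$ from the product law $r(s\mid x)\propto e^{s^T(x+b)}$. These are the two conditionals of a joint law with marginals $\pi$ and $\nu$.

Consecutive levels are linked by $A_j=(\Sigma_{j-1}^{-1}-\Sigma_j^{-1})^{1/2}$, which satisfies $\|A_j\|^2\le12B/k\le1/(4\Gamma)$. Multiplying densities gives

$$x\sim\nu_{j,\theta},\quad y\mid x\sim N(A_jx,I)\quad\Longrightarrow\quad x\mid y\sim\nu_{j-1,\theta+A_jy}.\tag{4}$$

The matrix $A_*=(2I-\Sigma^{-1})^{1/2}$ links level $k$ directly to level 0 in the same way.

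At level 0 the coordinates are independent mixtures of two Gaussians. Let $q_i(\theta_i,\cdot)$ be the increasing map that sends $N(0,1)$ to the $i$-th marginal of $\nu_{0,\theta}$.

We work in real arithmetic. Elementary functions, Gaussian and uniform draws, and evaluations of $q_i$ or its inverse have unit cost. A *sweep* is one multiplication of a vector by $\Sigma$, $\Sigma^{1/2}$, $A_*$ or some $A_j$, together with $O(n)$ scalar operations.

### 3.2 Synchronization by Under-Relaxation

In Algorithm 1, each $g$ is a fresh $N(0,I)$ vector, and $\omega$ denotes the collection of all of them.

**Algorithm 1** The random map $\Phi_j(x,\theta,\omega)$, with parameters $\alpha_j,m_j,N_j$

1. If $j=0$, return $(q_i(\theta_i,g_i))_{i\le n}$.
2. Set $y\leftarrow A_jx+g$.
3. Repeat $N_j$ times:
   - update $x\leftarrow\Phi_{j-1}(x,\theta+A_jy)$, $m_j$ times;
   - update $y\leftarrow(1-\alpha_j)y+\alpha_jA_jx+(2\alpha_j-\alpha_j^2)^{1/2}g$.
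4. Update $x\leftarrow\Phi_{j-1}(x,\theta+A_jy)$, $m_j$ times, and return $x$.

By a *sampler* for level $j$ we mean a Lipschitz $C^1$ map $\Phi(x,\theta,\omega)$, driven by standard Gaussian noise $\omega$, whose transition kernel is reversible for $\nu_{j,\theta}$ at every $\theta$. Write $X=\partial_x\Phi$ and $Y=\partial_\theta\Phi$.

We measure contraction in $L^2$ of the stationary law. For a transition $x\to x'$ with $x\sim\nu_{j,\theta}$, and matrices $U,V$ that depend on $(x,\omega)$, define

$$(\mathcal T[U,V]M)(x)=\mathbb E\{U^TM(x')V\mid x\}.$$

This operator acts on matrix-valued functions $M$, normed by $\|M\|_2^2=\mathbb E\|M(x)\|_F^2$. For $L\ge2$, call the sampler *$L$-synchronizing* if, for every $\theta$,

$$\|\mathcal T[X,X]\|\le\tfrac12,\qquad\|\mathcal T[X,I]\|\le\tfrac12,\qquad\max_{U\in\{I,X,Y\}}\|\mathcal T[Y,U]\|\le L.$$

Such a sampler forgets perturbations of its state and responds boundedly to perturbations of the field.

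**Theorem 1.** *Under Assumption 1, the parameters of Algorithm 1 can be chosen, as functions of $B$ and $C$ alone, so that $\Phi_k$ is $O(1)$-synchronizing and costs $O(1)$ sweeps.*

*Conversely, suppose $\|J\|\le B$ and each model $(tJ,b)$, $t\in[0,1]$, has an $L$-synchronizing sampler for its top level. Then Assumption 1 holds with $C=L$.*

### 3.3 Unbiased Gradients and Exact Samples

Fix $T$ of logarithmic size, as specified in the proofs. We use two operations.

- The kernel $Q$ lifts $s$, performs $2T$ ordinary Gibbs steps $y\sim N(A_*x,I)$, $x\sim\nu_{0,A_*y}$, and rounds.
- The map $F(x,\omega)$ is the composition of $T$ independent copies of $\Phi_k(\cdot,0,\cdot)$.

Let $\mathcal K$ be the $\pi$-invariant kernel that applies $Q$, lifts, applies $F$, and rounds. To couple two copies in different states, run $Q$ and the lift independently. Then share $\omega$, and share one uniform variable per coordinate in the final rounding. Copies in the same state share all randomness.

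**Theorem 2.** *Under Assumption 1, for every $b$ and $\delta\in(0,1/2]$, one coupled step of $\mathcal K$ with $T=O(\log(n/\delta))$ brings any two states together with probability at least $1-\delta$. The estimator (2) is then unbiased, and*

$$P(\tau>t)\le\delta^{t-1},\qquad\mathrm{Var}(\hat f)\le\mathrm{Var}_\pi(f)+O(\delta)\|f\|_\infty^2.$$

To obtain exact samples we also use time reversal. Let $\lambda$ be the law of $\omega$. Reading a run of $F$ backwards and solving for its noise gives an involution

$$\mathcal R(x,\omega)=(F(x,\omega),\bar\omega).$$

It preserves $\nu\otimes\lambda$ and costs $O(T)$ sweeps (Appendix A.2).

**Algorithm 2** Exact sampling, from any fixed state $s^\circ$

1. Draw $z\sim Q(s^\circ,\cdot)$, lift it to $\bar x$, and draw $\bar\omega\sim\lambda$. Set $(x,\omega)=\mathcal R(\bar x,\bar\omega)$ and $\varphi(u)=r(z\mid F(u,\omega))$.
2. Lift an independent draw from $Q(s^\circ,\cdot)$ to $x^*$. Continue with probability $\min\{1,\varphi(x^*)/\varphi(x)\}$, and otherwise restart.
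3. Round $x$ and apply $Q$, obtaining $s$.
4. For a state $a$, define a coin as follows. Lift a draw from $Q(a,\cdot)$ to $u$, and report heads with probability $\min\{1,\varphi(u)/\varphi(x^*)\}$. Let $p(a)$ be its overall probability of heads. Flip the coin for $s^\circ$, and restart on tails.
5. Using the coins for $s^\circ$ and $s$ as in Appendix A.4, return $s$ with probability $p(s^\circ)/(12p(s))$. Otherwise restart.

**Theorem 3.** *Under Assumption 1, for every $b$, Algorithm 2 returns a state with law exactly $\pi_{J,b}$ after $O(\log n)$ expected sweeps. It can be implemented without forming any matrix function, using $O(\log^2n)$ expected multiplications of a vector by $J$. The expected time is then $O((n+\mathrm{nnz}(J))\log^2n)$, where $\mathrm{nnz}$ counts nonzero entries.*

## 4 Training Restricted and Deep Boltzmann Machines

Assumption 1 can be checked from the weights. Define

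$$\kappa(J)=\|J\|+\tfrac13\max_i\sum_j|J_{ij}|^3.$$

**Corollary 1.** *Fix $\gamma>0$. Theorems 1–3 apply, with constants depending only on $\gamma$, whenever $\kappa(J)\le1-\gamma$. In particular they apply, with arbitrary biases, to*

1. *every RBM with $\{0,1\}$ units whose weights satisfy $\|W\|+\frac13\max_{i,j}|W_{ij}|\le4(1-\gamma)$;*
2. *the Sherrington–Kirkpatrick model, $J_{ij}\sim N(0,\beta^2/n)$, for fixed $\beta<(1-\gamma)/2$, with probability tending to one over $J$.*

Conditioning on visible units replaces $J$ by a principal submatrix, which cannot increase $\kappa$. For deep Boltzmann machines, both expectations in the gradient can therefore be sampled exactly.

For general Boltzmann machines the threshold 1 is optimal. The hard instances of Galanis et al. (2024, Corollary 1.2 and Section 3.1) are cliques joined by a weak matching. Once their constant diagonal is deleted, $\kappa$ can be made arbitrarily close to 1. Hence, for any $\kappa_0>1$, the class $\kappa(J)\le\kappa_0$ has no polynomial-time sampler, even an approximate one, unless NP = RP.

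## 5 Related Work

Earlier coupling guarantees for RBMs require bounded $\ell^1$ row and column norms (Tosh, 2016). These norms have order $\sqrt n$ for typical dense weights. Péron & Budzynski (2026), who study bounding chains for spin glasses, point out that spectral proofs of mixing do not directly control coalescence.

To our knowledge, the best earlier exact sampler in the range of Corollary 1 comes from Göbel et al. (2024). It takes $O(\mathrm{gap}^{-1}\log(2^n/\min\pi))$ expected steps and includes a rarely used exponential-time branch. For Glauber dynamics this bound is at least of order $n^2$ single-site updates. Theorem 3 saves a factor of $n/\log^2n$ and uses no enumeration.

Several ingredients are borrowed. The lift is the Hubbard–Stratonovich transform, used for parallel sampling by Martens & Sutskever (2010). Covariance conditions along a sequence of Gaussian layers, and the argument of Lemma 1, come from work on functional inequalities (Bauerschmidt & Bodineau, 2019; Chen & Eldan, 2022). Such conditions also yield Lipschitz transport maps (Shenfeld, 2024), but those maps are defined through intractable conditional means. The relaxed update is due to Adler (1981), and averaging over separated time scales is classical. Reversing a run to recover its noise is the idea of Fill (1998). The covariance estimate behind Corollary 1 is a variant of the Bochner-type arguments of Boudou et al. (2006), Wang (2026) and Boban et al. (2026), and we do not count it as a contribution.

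The main new step is Theorem 1, which turns a bound on equilibrium covariances into an explicit, inexpensive, contracting coupling.

## 6 Discussion

Slow meeting of coupled Gibbs chains is not intrinsic to dense high-temperature models. Under Assumption 1, unbiased gradients and exact samples need only logarithmically many sweeps.

The results are asymptotic, and we report no experiments. The proof gives constants as large as $\exp\exp O(B^3C)$, so practical use would require tuning the layers. Assumption 1 also concerns all external fields, and trained models need not satisfy it. Whether a bound at typical fields suffices remains open.

## A Proof of Theorems

### A.1 A Log-Sobolev Inequality

**Lemma 1.** *Under Assumption 1, each $\nu_{j,\theta}$ satisfies $\mathrm{Ent}(f^2)\le2(4/3)^j\,\mathbb E|\nabla f|^2$, and hence $\mathrm{Var}(f)\le(4/3)^j\,\mathbb E|\nabla f|^2$.*

*Proof.* At level 0 the potential has Hessian between $I$ and $2I$, so the Bakry–Émery criterion applies.

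For $j\ge1$, use the joint law (4) and put $G(y)=\mathbb E(f^2\mid y)$. The potential of $y$ has Hessian $I-A_j\mathrm{Cov}(x\mid y)A_j\succeq\frac34I$. Thus $\mathrm{Ent}(G)\le\frac23\mathbb E(|\nabla G|^2/G)$.

We have $\nabla G=GA_j\Delta$, where $\Delta$ is the change in the conditional mean of $x$ under reweighting by $f^2$. Since (3) holds for every tilt, $x\mid y$ is sub-Gaussian with variance proxy $\Gamma$. The variational formula for entropy then gives $|\Delta|^2\le2\Gamma\,\mathrm{Ent}(f^2\mid y)/G$. Therefore $\mathrm{Ent}(G)\le\frac13\mathbb E\,\mathrm{Ent}(f^2\mid y)$.

The chain rule gives $\mathrm{Ent}(f^2)\le\frac43\mathbb E\,\mathrm{Ent}(f^2\mid y)$, and induction completes the proof. ∎

### A.2 Theorem 1

**Reversal.** The *record* of a run lists, in order, all values taken by $x$ and by the variables $y$ at all levels. Each update can be solved uniquely for its noise, so records correspond bijectively to pairs $(x,\omega)$.

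We claim that, from a stationary start, reversing the record preserves its law. At level 0 the record consists of two independent draws. At level $j$, line 2 produces the joint law (4). By induction, each block of $x$-updates is reversible for this law, together with its record. So is each $y$-update, because it is a stationary Gaussian autoregression on $y-A_jx$. These moves form a palindrome, which proves the claim.

Thus each $\Phi_j$ is reversible. The same argument for $T$ successive copies gives the stated properties of $\mathcal R$.

**Operator rules.** The following facts are immediate from the definition. They also hold for transitions between different spaces, each equipped with its marginal law.

- $\mathcal T[U,V]$ is bilinear in $(U,V)$, and $\|\mathcal T[U,V]\|=\|\mathcal T[V,U]\|\le\sup\|U\|\|V\|$.
- Multiplying $U$ or $V$ on either side by a constant matrix $E$ multiplies the norm by at most $\|E\|$.
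- $\mathcal T[U,I]$ acts columnwise, so its norm does not depend on the size of $I$.
- For consecutive transitions, the Markov property gives $\mathcal T[U_2U_1,V_2V_1]=\mathcal T[U_1,V_1]\,\mathcal T[U_2,V_2]$.

Write $P=\mathcal T[I,I]$, and let $\Pi$ denote stationary expectation.

**Lemma 2.** *Let $\Phi$ be $L$-synchronizing. Let $\Psi:x\mapsto x'$ be the composition of $m$ independent copies, with derivatives $\hat X$ in $x$ and $\hat Y$ in $\theta$. Put $\varepsilon_m=4L^2m^22^{-m}$. Then:*

1. *$\|P-\Pi\|\le\frac12$ for a single copy.*
2. *$\|\mathcal T[\hat X,U]\|\le\varepsilon_m$ for $U\in\{I,\hat X,\hat Y\}$.*
3. *For $U,V\in\{I,\hat Y\}$, the operators of $\Psi$ satisfy $\|\mathcal T[U,V]\|\le16L^2$ and $\|(I-\Pi)\mathcal T[U,V]\|\le\varepsilon_m$.*
4. *$\mathbb E\hat Y=\mathrm{Cov}(x)-\mathrm{Cov}(x',x)$. This matrix is symmetric and lies between $0$ and $2\,\mathrm{Cov}(x)$.*

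*Proof.* (1) For $C^1$ functions with bounded gradient, $\nabla Pf=\mathcal T[X,I]\nabla f$. Hence $\|\nabla P^tf\|_2\le2^{-t}\|\nabla f\|_2$. A finite mixture of Gaussians with a common covariance has a finite Poincaré constant (Bardet et al., 2018), so $\mathrm{Var}(P^tf)\le c_f4^{-t}$ for some finite $c_f$. Since $P$ is self-adjoint, the spectral measure of $f-\Pi f$ is supported in $[-\frac12,\frac12]$. Such functions are dense, which proves the claim.

(2, 3) The chain rule gives

$$\hat X=X_m\cdots X_1,\qquad\hat Y=\sum_{t=1}^mX_m\cdots X_{t+1}Y_t.$$

Pad the $t$-th summand with identities at times before $t$. Each operator in question is then a sum of at most $m^2$ products of $m$ one-step operators.

In each product, the factors $P$ form an initial segment, of length $a$ say. At most two other factors involve $Y$, and these have norm at most $L$. All remaining factors have norm at most $\frac12$. The product therefore has norm at most $4L^22^{-(m-a)}$. After multiplication by $I-\Pi$, part 1 improves this to $4L^22^{-m}$.

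If one argument is $\hat X$, then $a=0$. This proves both bounds by $\varepsilon_m$. For $U,V\in\{I,\hat Y\}$, not both $I$, at most $2\ell$ products have $m-a=\ell\ge1$. Since $\sum_\ell2\ell2^{-\ell}=4$, their sum has norm at most $16L^2$. The case $U=V=I$ is trivial.

(4) Differentiate the stationarity identity $\mathbb E_\theta\Psi(x,\theta,\omega)=\mathbb E_\theta x$ in $\theta$. Bounded derivatives and Gaussian tails justify this, and the result is the stated formula. By reversibility it equals $\frac12\mathbb E(x'-x)(x'-x)^T$, which gives the two bounds. ∎

**Level 0.** Here $X=0$ and $Y$ is diagonal. The $i$-th density is proportional to $e^{-(x-\theta_i)^2/2-\psi(x)}$, where $\psi(x)=x^2/2-\log\cosh(x+b_i)$ is convex. As $\theta_i$ grows, $x$ increases in likelihood ratio order and $x-\theta_i$ decreases. Hence $0\le\partial q_i/\partial\theta_i\le1$.

The potential has second derivative in $[1,2]$. By the contraction theorem of Caffarelli (2000), $q_i(\theta_i,\cdot)$ is therefore 1-Lipschitz and its inverse is $\sqrt2$-Lipschitz. So $\Phi_0$ is a 2-synchronizing sampler.

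**The inductive step.** Suppose $\Phi_{j-1}$ is $L$-synchronizing, and drop the index $j$. In this step, $O(\cdot)$ hides a fixed power of $L$.

Consider one pass of line 3, whose stationary law is (4). In the coordinates $(\alpha x,y)$, its Jacobian is

$$G=\begin{pmatrix}\hat X&0\\A\hat X&0\end{pmatrix}+G_0,\qquad G_0=D+\alpha H,$$

$$D=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad H=\begin{pmatrix}0&\hat YA\\0&A\hat YA-I\end{pmatrix}.$$

We show that $\alpha$ and $m$ can be chosen so that

$$\|\mathcal T[G,G]\|\le1-\alpha/4,\qquad\|\mathcal T[G,I]\|\le1-\alpha/4.\tag{5}$$

The matrix $G$ does not depend on the noise of the $y$-update, and averaging $M$ over that noise is an $L^2$ contraction. The remaining operator acts separately at each $y$. It thus suffices to bound it on $L^2(\nu_{j-1,\theta+Ay})$, uniformly in $y$.

Fix $y$, and let $(G',G_0')$ be either $(G,G_0)$ or $(I,I)$. Parts 2 and 3 of Lemma 2 give

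$$\|\mathcal T[G,G']-\Pi\mathcal T[G_0,G_0']\|=O(\varepsilon_m).$$

Write $M=\bar M+M^\circ$ with $\bar M=\Pi M$. In $\mathbb E\{G_0^TM^\circ(x')G_0'\}$, the term of order zero in $\alpha$ vanishes because $M^\circ$ is centered. By part 3,

$$\|\Pi\mathcal T[G_0,G_0']M^\circ\|_2=O(\alpha)\|M^\circ\|_2.$$

For the constant part, the terms of order zero and one factorize. Part 3 therefore also gives

$$\|\Pi\mathcal T[G_0,G_0']\bar M-(\mathbb EG_0)^T\bar M(\mathbb EG_0')\|_2=O(\alpha^2)\|\bar M\|_2.$$

By part 4 and (3),

$$0\preceq A(\mathbb E\hat Y)A\preceq2\Gamma\|A\|^2I\preceq\tfrac12I.$$

Hence $\|\mathbb EG_0\|^2\le(1-\alpha/2)^2+O(\alpha^2)$, and $\|\mathbb EG_0'\|\le1$ for small $\alpha$. Since $\|M\|_2^2=\|\bar M\|_2^2+\|M^\circ\|_2^2$, the Cauchy–Schwarz inequality yields

$$\|\mathcal T[G,G']\|\le\sqrt{\{1-\alpha/2+O(\alpha^2)\}^2+O(\alpha^2)}+O(\varepsilon_m)=1-\frac\alpha2+O(\alpha^2)+O(\varepsilon_m).$$

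The implied constants do not depend on $m$. Choose $\alpha=L^{-c}$ for a large absolute constant $c$, and then $m$ a large multiple of $\log L$. This proves (5).

We now pass from a single pass to $\Phi_j$. Its $x$-derivative is $G_{\rm out}G^{(N)}\cdots G^{(1)}G_{\rm in}$, where $G^{(t)}$ is the Jacobian of pass $t$ and

$$G_{\rm in}=\begin{pmatrix}\alpha I\\A\end{pmatrix},\qquad G_{\rm out}=\begin{pmatrix}\hat X/\alpha&\hat YA\end{pmatrix}.$$

By Lemma 2, the operators at the two ends have norm $O(1)$. By (5), both $\mathcal T[X,X]$ and $\mathcal T[X,I]$ have norm $O((1-\alpha/4)^N)$. This is at most $\frac12$ when $N$ is a large enough fixed power of $L$.

The $\theta$-derivative is a sum of $N+1$ terms. One is the matrix $\hat Y$ of line 4. The others are

$$G_{\rm out}G^{(N)}\cdots G^{(t+1)}\begin{pmatrix}\alpha\hat Y^{(t)}\\\alpha A\hat Y^{(t)}\end{pmatrix},\qquad1\le t\le N.$$

Thus $\mathcal T[Y,U]$ is a sum of at most $(N+1)^2$ products. In each product, at most four factors are exceptional: those at the two ends, and those at the times where a $\theta$-derivative enters. These have norm $O(1)$ by Lemma 2. All other factors have norm at most 1 by (5).

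So $\Phi_j$ is $L^{c'}$-synchronizing and makes at most $L^{c'}$ calls to $\Phi_{j-1}$, for an absolute constant $c'$. After $k$ levels, both $L$ and the number of sweeps are at most $\exp\exp(c''k)$, with $c''$ absolute.

**The converse.** Lemma 2 does not use Assumption 1. With $m=1$, parts 1 and 4 give $\frac12\mathrm{Cov}(x)\preceq\mathbb EY\preceq LI$. At the top level $\Sigma\succeq\frac32I$, so the identity in (3) gives $\mathrm{Cov}(s)\preceq2L\Sigma^{-2}\preceq LI$. The field $b+\Sigma\theta$ ranges over all of $\mathbb R^n$. ∎

### A.3 Theorem 2

**Lemma 3.** *For $\epsilon\in(0,1/2]$, some $T=O(\log(n/\epsilon))$ has the following properties.*

1. *$Q$ is reversible for $\pi$, and $|Q(s,s')/\pi(s')-1|\le\epsilon$ for all $s,s'$.*
2. *If $x,x^*\sim\nu$ and $\omega\sim\lambda$ are independent, the coupled roundings of $F(x,\omega)$ and $F(x^*,\omega)$ differ with probability at most $\epsilon$.*

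*Proof.* (1) We use Theorem 3 of Chen, Chewi, Salim & Wibisono (2022). It implies that, if the law of $u$ satisfies $\mathrm{Ent}(f^2)\le(2/a)\mathbb E|\nabla f|^2$, then each step of the Gibbs sampler for the pair $(u,u+g)$ divides the order-2 Rényi divergence from that law by at least $1+a$. Since $A_*$ is invertible and $\|A_*\|^2\le2$, Lemma 1 makes this applicable to $u=A_*x$ with $a=\frac12(3/4)^k$.

Let $\rho_s$ be the density of $N(\Sigma s,\Sigma)$, and identify $\nu$ with its density. Convexity of the reciprocal gives

$$\int\frac{\rho_s^2}{\nu}\le\sum_{s'}\pi(s')\int\frac{\rho_s^2}{\rho_{s'}}=\sum_{s'}\pi(s')e^{(s-s')^T\Sigma(s-s')}\le e^{16Bn}.$$

The initial divergence is thus at most $16Bn$. After $T=O(\log(n/\epsilon))$ steps, the density $d_s$ of the chain relative to $\nu$ satisfies $\|d_s-1\|_2^2\le\epsilon$. Reversibility gives $Q(s,s')/\pi(s')=\int d_sd_{s'}\,d\nu$. This is symmetric, and it is within $\epsilon$ of 1 by Cauchy–Schwarz.

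(2) Theorem 1 and the composition rule give

$$\mathbb E\|\partial_xF\|_F^2=\langle I,(\mathcal T[X,X])^{T}I\rangle\le n2^{-T},$$

where the superscript denotes the $T$-th power. Apply Lemma 1 to each coordinate of $F(\cdot,\omega)$ and average over $\omega$:

$$\mathbb E|F(x,\omega)-F(x^*,\omega)|^2\le2(4/3)^kn2^{-T}.$$

Each rounding probability is $\frac12$-Lipschitz in its coordinate. The probability of any disagreement is therefore at most $n\{(4/3)^k2^{-T}\}^{1/2}$. ∎

Take $\epsilon=\delta/4$. After the independent applications of $Q$ and the lift, the pair has law at most $(1+\epsilon)^2\,\nu\otimes\nu$. It fails to meet with probability at most $(1+\epsilon)^2\epsilon\le\delta$. This gives the tail bound on $\tau$, and hence unbiasedness.

The law of $\xi_1$ is within $\delta$ of $\pi$ in total variation. Moreover, $|\hat f-f(\xi_1)|\le2\|f\|_\infty(\tau-2)_+$, and the first two moments of $(\tau-2)_+$ are $O(\delta)$. Therefore $\mathbb E\hat f^2\le\mathbb E_\pi f^2+O(\delta)\|f\|_\infty^2$. ∎

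### A.4 Theorem 3

Take $\epsilon=\frac12$ in Lemma 3. Write $d=(z,\omega,x^*)$ and $f_d(u)=\min\{1,\varphi(u)/\varphi(x^*)\}>0$. For every state $a$, part 1 of that lemma gives

$$\tfrac12\nu(f_d)\le p(a)\le\tfrac32\nu(f_d).\tag{6}$$

In particular, the probability in line 5 is at most $\frac14$.

**Exactness.** Put $c(z)=Q(s^\circ,z)/\pi(z)\in[\frac12,\frac32]$. Let $\nu^*\ge\frac12\nu$ be the law of $x^*$. The triple $(z,\bar x,\bar\omega)$ has law $c(z)r(z\mid\bar x)\,\nu(d\bar x)\lambda(d\bar\omega)$. Since $\mathcal R$ is a measure-preserving involution, $(z,x,\omega)$ has law $c(z)\varphi(x)\,\nu(dx)\lambda(d\omega)$.

Define a measure on the values of $d$ by

$$w=c(z)\varphi(x^*)\,\nu^*(dx^*)\lambda(d\omega).$$

On the event that line 2 is passed, $(d,x)$ has density $f_d(x)$ with respect to $w\otimes\nu$. Rounding and lifting are conditionals of one joint law, and $Q$ is reversible. So after line 3, $(d,s)$ has density $p(s)$ with respect to $w\otimes\pi$.

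Lines 4 and 5 multiply this density by $p(s^\circ)^2/(12p(s))$. One trial therefore returns $s$ with probability

$$\frac{\pi(s)}{12}\int p(s^\circ)^2\,dw.$$

This is proportional to $\pi(s)$, so the output is exact.

**Success probability.** Summing over $z$ shows that $w$ has mass at most $\frac32$. By part 2 of Lemma 3 and the coupling inequality,

$$\int\nu(f_d)\,dw\ge\frac14\,\mathbb E_{\nu\otimes\nu\otimes\lambda}\sum_z\min\{r(z\mid F(x,\omega)),\,r(z\mid F(x^*,\omega))\}\ge\frac18.$$

By (6) and Cauchy–Schwarz, a trial succeeds with probability at least $\frac1{12}\cdot\frac23\cdot16^{-2}$.

**Implementing line 5.** Put $a=p(s^\circ)/12$. Repeatedly choose at random between an $a$-coin and a $p(s)$-coin, and stop at the first head. That head comes from the $a$-coin with probability $\rho=a/(a+p(s))\le\frac15$. The expected number of rounds is at most $2/p(s)$.

Huber (2016) shows that a $2\rho$-coin can be simulated exactly with a bounded expected number of $\rho$-coins when $2\rho$ is known to be bounded away from 1. Draw $\ell\ge1$ with probability $2^{-\ell}$, and accept if $\ell$ such coins all show heads. The acceptance probability is $\sum_{\ell\ge1}\rho^\ell=a/p(s)$, as required.

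By Wald's identity, line 5 uses $O(1/p(s))$ expected flips. It is reached with probability $p(s^\circ)\le3p(s)$. Thus, conditionally on lines 1–3, a trial uses $O(1)$ expected flips, each costing $O(\log n)$ sweeps. The expected number of trials is bounded, which proves the first cost bound.

**Using only multiplications by $J$.** Each of $\Sigma,\Sigma^{1/2},A_*,A_j$ equals $\phi(J)$ for a function $\phi$ analytic on the disc $|\zeta|<2B$. Indeed, they are built from products, quotients and square roots of $\zeta+2B$ and $\frac12+t(\zeta+2B)$, $t\in[0,1]$, which do not vanish there. So $O(\ell)$ Taylor terms give operator-norm error $2^{-\ell}$.

Real vectors affect the output only through comparisons of fresh uniform variables with thresholds in $[0,1]$, in batches of at most $n$. Each batch is computed from known spin vectors and a Gaussian vector $\mathbf g$ of dimension $O(n\log n)$. The computation consists of $O(\log n)$ steps with dimension-free Lipschitz constants, followed by an $O(\sqrt n)$-Lipschitz function. This includes the steps of $\mathcal R$, by the bounds on $q_i$ in Appendix A.2. Also $|q_i(0,0)|\le\frac12$, whatever the bias.

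All intermediate vectors consequently have norm at most $n^{O(1)}(1+|\mathbf g|)$, and errors grow by at most a factor $n^{O(1)}$. Computing a batch to accuracy $2^{-\ell}/n$ therefore takes

$$O\big(\log n\,\{\ell+\log n+\log(1+|\mathbf g|)\}\big)$$

multiplications by $J$. Keep the random variables fixed and try $\ell=1,2,\dots$ until every comparison is decided. Stage $\ell+1$ is needed with conditional probability at most $4\cdot2^{-\ell}$.

The resulting decisions are exactly those of Algorithm 2. Since $\mathbb E\log(1+|\mathbf g|)=O(\log n)$, and the conditional expected number of flips is bounded, the expected total is $O(\log^2n)$ multiplications. ∎

### A.5 Corollary 1

Let $s^i$ be $s$ with coordinate $i$ flipped. Define

$$\nabla_if=f(s^i)-f(s),\qquad c_i=e^{-s_i(b+Js)_i},\qquad\mathcal L_if=c_i\nabla_if.$$

The generator $\mathcal L=\sum_i\mathcal L_i$ is irreducible and reversible for $\pi$. Its Dirichlet form is $\mathcal E(f)=\frac12\sum_i\mathbb E\,c_i(\nabla_if)^2$.

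Put $\Theta_{ij}=\tanh J_{ij}$. Since $|\tanh u-u|\le|u|^3/3$, we have $\|\Theta\|\le\kappa(J)\le1-\gamma$.

Fix $i\ne j$ and all the other spins. Then $\pi c_ic_j$ is proportional to $e^{-J_{ij}s_is_j}$, so $(1+\Theta_{ij}s_is_j)\pi c_ic_j$ is constant over the four values of $(s_i,s_j)$. The sum of $\nabla_if\,\nabla_jf$ over these values is $(\nabla_i\nabla_jf)^2\ge0$. Hence

$$\mathbb E(\mathcal L_if\,\mathcal L_jf)\ge-\Theta_{ij}\,\mathbb E(s_i\mathcal L_if\cdot s_j\mathcal L_jf).$$

Summing over $i\ne j$ gives $\mathbb E(\mathcal Lf)^2\ge\gamma\sum_i\mathbb E(\mathcal L_if)^2$.

Given the other spins, $c_i^2$ has mean 1 and $c_i$ has mean at most 1. Thus $\mathbb E(\mathcal Lf)^2\ge2\gamma\,\mathcal E(f)$, and every nonzero eigenvalue of $-\mathcal L$ is at least $2\gamma$. For $f(s)=u^Ts$ we have $\mathcal E(f)\le2|u|^2$, so $\mathrm{Cov}(\pi)\preceq\gamma^{-1}I$. This holds for every field, and $\kappa(tJ)\le\kappa(J)$ for $t\in[0,1]$. Assumption 1 follows with $B=1$ and $C=1/\gamma$.

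For an RBM, the change to $\pm1$ units gives

$$J=\frac14\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$

When $\|W\|\le4$, each row of $J$ has Euclidean norm at most 1. Hence $\kappa(J)\le\frac14\|W\|+\frac1{12}\max_{i,j}|W_{ij}|$.

For the Sherrington–Kirkpatrick model, $\|J\|\to2\beta$ and $\max_{i,j}|J_{ij}|\to0$ in probability. Therefore $\kappa(J)\to2\beta$. ∎
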